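# Best Arm Identification with Biased Contexts: How Far Unimodality Can Replace Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In best arm identification with biased contexts, $K$ arms are ranked under a target distribution that is never sampled. The learner knows some target moments and a bounded family of importance weights $g(\alpha,x)$, $\alpha\in[0,1]^d$, containing the true one. Cheshire and Clémençon assume that $g$ is Hölder in $\alpha$, and ask whether unimodality or log-concavity could be assumed instead. We show that neither suffices when $d\ge2$: there are log-concave weights and a problem of finite complexity $H$ on which every PAC($\delta$) policy stops with probability at most $2\delta$.

The failure is repaired by a condition on one scalar function, the total mass $Z(\alpha)=\mathbb E\,g(\alpha,X)$. For unimodal, upper semicontinuous weights, continuity of $Z$ gives a finite expected sampling time whenever $H$ is finite. Let $d\ge2$ and $\delta\le1/8$. If $Z$ is $\beta$-Hölder, the worst-case cost is $\Theta(H(d/\beta+\log(1/\delta)))$, provided $H/K$ exceeds a polylogarithm of $d/\beta$ and $\log(K\log H)\lesssim d/\beta+\log(1/\delta)$. If $Z$ only has a logarithmic modulus of continuity of order $\gamma$, the cost is $H^{\max\{1,(1+\gamma)/(2\gamma)\}+o(1)}$ as $H\to\infty$. One algorithm, told nothing about $Z$, attains both rates. Its analysis rests on a uniform law of large numbers for quasi-concave integrands in which only the mean is required to be smooth.

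## Introduction

A learner pulls an arm and then observes a context and a reward. The contexts come from a source distribution $P_S$, but the arms are to be compared under a target distribution $P_T$. Cheshire and Clémençon (2026) study this problem when a few moments of $P_T$ are known and $dP_T/dP_S$ belongs to a known family $g(\alpha,\cdot)$. They introduce a complexity $H_\nu$ and an elimination algorithm, TACTIC. Their guarantees require

$$|g(\alpha,x)-g(\alpha',x)|\le\|\alpha-\alpha'\|_\infty^\beta\qquad\text{for all }x,\alpha,\alpha'. \tag{1}$$

Condition (1) excludes selection by a hard eligibility rule with unknown cut-offs, since the weights then jump. In their conclusion, the authors ask whether it could give way to a unimodal or log-concave assumption. We take this to mean a shape constraint on $\alpha\mapsto g(\alpha,x)$, and determine how far such a replacement can go.

With one parameter, unimodality is enough. With two, log-concavity is not: bounded $H_\nu$ no longer guarantees that a correct policy can stop. Our counterexample has a discontinuous total mass $Z(\alpha)=\mathbb E_{P_S}g(\alpha,X)$, and we prove that every unimodal counterexample must have this feature.

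For unimodal weights, it is in fact enough to impose (1) on $Z$. The individual weights may then jump, and the dependence on $d$, $\beta$ and $H_\nu$ remains, up to lower-order terms, the best possible under (1) itself. The cost stays nearly linear in $H_\nu$ until the modulus of continuity of $Z$ becomes as weak as $1/\log(1/\cdot)$. Beyond that point it grows as a higher power, whose exponent we determine.

The obstacle in the upper bounds is that smoothness of $Z$ gives no modulus of continuity for $\alpha\mapsto g(\alpha,\cdot)$, even in $L^1(P_S)$. Large gains and losses of weight can cancel over arbitrarily short distances. We use Helly's theorem to show that the family nevertheless has small $L^1$ entropy. A topological argument then covers the parameter cube by few polytopes, on each of which most sampled weights are nearly constant.

### Related Works

The closest work is (Cheshire and Clémençon 2026), whose batch predecessor is (Bertail et al. 2021). Best arm identification with finitely many subpopulations or post-action contexts is studied in (Russac et al. 2021; Shahverdikondori et al. 2025; Abouei et al. 2026). No weight family has to be calibrated there.

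Uniform laws for discontinuous integrands usually assume a bounded combinatorial dimension (van der Vaart and Wellner 1996; Alon et al. 2026; Nguyen, Westerhout, and Guo 2026) or a modulus for the local oscillation of the integrand (Chen, Linton, and Van Keilegom 2003). Our hypotheses provide neither. The convexity lemma (Pollard 1991) needs the sample averages to be convex or concave, whereas averages of unimodal functions are not even unimodal. Convex scenario theory (Calafiore and Campi 2005; Campi and Garatti 2011) needs no smoothness, but it controls particular optimizers and not all parameters at once. Its classes can have infinite VC dimension already in the plane, by the classical device of points in convex position; see (Berger and Jungers 2025). We know of no earlier uniform rate under a smoothness assumption on the mean alone.

Several of our ingredients are borrowed.

- The sampling arguments in Lemmas 2 and 4 come from (Clarkson 1995) and scenario theory. Deriving a packing bound by sampling follows (Haussler 1995).
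- Lemma 3 uses the exponential shifts of (Miller et al. 2015), in the form given by (Elkin and Neiman 2016). Mapping a space through a partition of unity is classical, and our use of it was suggested by the smoothing technique of (Gromov 1982).
- The lower bounds use points in convex position and the second moment method (Ingster and Suslina 2003).

The next two sections give the framework and the algorithm. The results follow, with proofs in the Appendix.

## Background and Preliminaries

**Models and problems.** Let $\mathcal A$ be a set of $K\ge2$ arms and let $\Theta=[0,1]^d$. A *model*, known to the learner, consists of

- a context space $\mathcal X$ and a jointly measurable $g:\Theta\times\mathcal X\to[0,G]$, with $G\ge1$;
- functions $m_1,\dots,m_L:\mathcal X\to(-1,1)$ and numbers $M_1,\dots,M_L$.

A *problem* $\nu$ of this model consists of a source $P_S$, a parameter $\alpha^*$ and rewards $R(a,x)\in[0,1]$. We require that $P_T=g(\alpha^*,\cdot)P_S$ be a probability measure with $\mathbb E_{P_T}m_l=M_l$ for all $l$. We also require that $\mathbb E_{P_T}R(a,X)$ have a unique maximizer $a^*$.

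Pulling arm $a$ reveals a fresh $X\sim P_S$ and $Y=R(a,X)+\omega$. The noises are i.i.d., independent of the contexts, and satisfy $\mathbb Ee^{u\omega}\le e^{u^2/2}$ for all $u$. Our lower bounds hold for every such noise law, including $\omega=0$.

**Policies.** A policy stops after $\tau$ pulls and returns $\hat a$. It is PAC($\delta$) on a class of problems if $\mathbb P_\nu(\tau<\infty,\ \hat a\ne a^*)\le\delta$ on that class. Running forever is not counted as an error, because the moments need not identify $a^*$.

**Shape and total mass.** We replace (1) by the following conditions.

**Assumption 1 (unimodality).** *For all $x$ and $u$, the set $\{\alpha\in\Theta:g(\alpha,x)\ge u\}$ is closed and convex.*

This holds whenever $g(\cdot,x)$ is upper semicontinuous and log-concave. Call $r:(0,1]\to(0,1]$ a *gauge* if $r(\eta)/\eta$ is nondecreasing.

**Assumption 2 (smoothness in mean).** *The function $Z(\alpha)=\mathbb E_{P_S}g(\alpha,X)$ has gauge $r$, meaning that*

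$$\|\alpha-\alpha'\|_\infty\le r(\eta)\ \Longrightarrow\ |Z(\alpha)-Z(\alpha')|\le\eta\qquad(0<\eta\le1).$$

Every continuous $Z$ has a gauge. Two cases will be singled out.

- The *Hölder gauge* is $r(\eta)=\eta^{1/\beta}$, with $0<\beta\le1$. It is implied by (1).
- The *logarithmic gauge* is $r(\eta)=\eta\exp(-\eta^{-1/\gamma})$, with $\gamma>0$. It corresponds to a modulus of order $\log^{-\gamma}(1/\|\alpha-\alpha'\|_\infty)$.

If every $g(\alpha,\cdot)P_S$ is a probability measure, then $Z\equiv1$ and Assumption 2 is automatic.

**Example.** Let each context be a closed convex set $x\subset\Theta$, the set of selection rules under which a unit is eligible, and put $g(\alpha,x)=2\cdot\mathbf 1\{\alpha\in x\}$. Assumption 1 holds, and the family has infinite VC dimension when $d\ge2$.

Now let $X$ be a uniformly chosen side of a random hyperplane that avoids each fixed point almost surely. Then $Z\equiv1$. But $\mathbb E|g(\alpha,X)-g(\alpha',X)|$ is twice the probability that the hyperplane separates $\alpha$ from $\alpha'$, and its modulus of continuity can be arbitrarily poor.

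Throughout, $c,C>0$ denote constants that depend only on $G$ and may change between occurrences. Probability spaces are completed, so that suprema over $\Theta$ are measurable.

## Problem Complexity and Algorithm

### Complexity

Put

$$\mu_{a,\alpha}=\mathbb E_{P_S}[g(\alpha,X)R(a,X)],\qquad \nabla_\alpha=\frac1L\sum_{l=1}^L\big|\mathbb E_{P_S}[g(\alpha,X)m_l(X)]-M_l\big|,$$

and

$$\Delta_a(\varepsilon)=\inf_{\alpha:\nabla_\alpha\le\varepsilon}\Big(\max_b\mu_{b,\alpha}-\mu_{a,\alpha}\Big),\qquad H_\nu=\inf\Big\{\varepsilon^{-2}:\ \sum_{a\ne a^*}\Delta_a(\varepsilon)^{-2}\le\varepsilon^{-2}\Big\}.$$

This is the complexity of (Cheshire and Clémençon 2026). Their display has a maximum, but their text describes the smallest admissible budget, and we follow the text.

If $\varepsilon$ is admissible in this definition, so is every smaller value, and $a^*$ is the best arm at every $\alpha$ with $\nabla_\alpha\le\varepsilon$. Also $H_\nu\ge K-1$. We write $\mathcal B(H,r)$ for the problems of a model that have $H_\nu\le H$ and gauge $r$.

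### The MODAL algorithm

MODAL is a restarted version of TACTIC, with the successive elimination of (Even-Dar, Mannor, and Mansour 2006) inside each epoch. Its thresholds involve neither $d$ nor any smoothness parameter. Let

$$\ell_t=\log(16Kt^3/\delta),\qquad w_t(n)=3G\sqrt{\ell_t/n}.$$

Hats denote empirical versions of $\nabla_\alpha$ and $\mu_{a,\alpha}$, the latter being the average of $g(\alpha,X)Y$.

**Algorithm 1: MODAL.** For epochs $t=1,2,\dots$, using fresh samples at every step:

1. Draw $2^t$ contexts by pulling any arm, and set $R_t=\{\alpha:\widehat\nabla_\alpha\le w_t(2^t)\}$. If $R_t$ is empty, end the epoch.
2. Set $A=\mathcal A$. For stages $j=0,1,\dots$:
   - If the present stage would take the epoch's step 2 beyond $2^t$ pulls, end the epoch.
   - Pull each arm of $A$ exactly $2^j$ times.
   - Remove every $a$ such that $\max_{b\in A}\hat\mu_{b,\alpha}-\hat\mu_{a,\alpha}>2w_t(2^j)$ for all $\alpha\in R_t$.
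   - If one arm remains, return it.

We make no claim about computational efficiency.

## Main Theoretical Results

Correctness needs no condition on the shape or smoothness of the weights.

**Theorem 1.** *In every model, MODAL is PAC($\delta$) on the class of all problems.*

The sampling time is controlled by the following uniform law. For a gauge $r$, define

$$h(\eta)=d\log\frac{e}{\eta\,r(\eta)},\qquad \Gamma(2^{-J})=\Big(\sum_{j=0}^J\sqrt{2^{-j}h(2^{-j})}\Big)^2 .$$

**Theorem 2.** *Let $g$ satisfy Assumption 1, and let $X$ have any law for which $Z$ has gauge $r$. Let $W=f(X)$ or $W=f(X)+\omega$, with $|f|\le1$. For $n\ge1$ independent copies of $(X,W)$ and every $\eta=2^{-J}$, $J\ge0$,*

$$\mathbb E\sup_{\alpha\in\Theta}\Big|\frac1n\sum_{i=1}^ng(\alpha,X_i)W_i-\mathbb E[g(\alpha,X)W]\Big|\le C\Big(\sqrt{\frac{\Gamma(\eta)}n}+d^3\eta\log^3\frac e\eta+\frac{h(\eta)}n\log^2\frac{edn}\eta\Big).$$

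*For the Hölder gauge, with $D=d/\beta$, the left side is at most $C\sqrt{D/n}$ whenever $n\ge D\log^6(eD)$.*

Taking $W=1$ and an indicator for $g$ gives a statement about convex chance constraints. If the probability of feasibility is Hölder in the decision, its empirical version converges uniformly over the cube at the parametric rate.

**Theorem 3.** *Suppose that Assumption 1 holds and $H_\nu\le H<\infty$. Put $\ell=\log(K\log(eH)/\delta)$. The sampling time of MODAL satisfies the following.*

1. *If $Z$ is continuous, then $\mathbb E\tau<\infty$.*
2. *If $Z$ has the Hölder gauge and $D=d/\beta$, then*
$$\mathbb E\tau\le C\big(H(D+\ell)+KD\log^6(eD)\big).$$
3. *If $Z$ has the logarithmic gauge, then for some $C'=C'(G,d,\gamma)$,*
$$\mathbb E\tau\le C'H^{\max\{1,(1+\gamma)/(2\gamma)\}}\log^{C'}(eH)+CH\ell.$$
4. *If $d=1$, then $\mathbb E\tau\le CH\ell$, with no condition on $Z$.*

**Comparison with TACTIC.** The bound stated for TACTIC multiplies a sum of inverse squared gaps by a confidence logarithm and by $\log(K\vee H_\nu^{d/2\beta})$. It requires (1) and knowledge of $\beta$. For unimodal weights, part 2 needs only the averaged form of (1), does not use $\beta$, and adds the dimension and confidence terms instead of multiplying them.

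**Lower bounds.** The next theorem applies even to policies that know $H$ and $r$ and may fail outside $\mathcal B(H,r)$. Below, $C_0$ is an absolute constant.

**Theorem 4.** *Let $d\ge2$, $\delta\le1/8$, $H\ge2C_0K$ and $\sqrt{C_0/H}\le p\le1/2$, and let $r$ be a gauge. There is a model with $G=3$, $L=1$ and weights continuous and log-concave in $\alpha$, in which every policy that is PAC($\delta$) on $\mathcal B(H,r)$ satisfies*

$$\sup_{\nu\in\mathcal B(H,r)}\mathbb E_\nu\tau\ \ge\ c\,Hp\Big(d\log\frac e{r(p)}+\log\frac1\delta\Big).$$

*For the Hölder gauge and $p=1/2$, the weights also satisfy (1).*

Without a condition on $Z$, no finite bound is possible.

**Theorem 5.** *Let $d\ge2$, $\delta\le1/8$ and $H\ge2C_0K$. There is a model with $G=3$, $L=1$ and weights upper semicontinuous and log-concave in $\alpha$, with the following properties.*

1. *Every policy that is PAC($\delta$) on $\{\nu:H_\nu\le H\}$ has infinite worst-case expected sampling time on that class.*
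2. *There is a problem with $H_\nu\le H$ on which every policy that is PAC($\delta$) on all problems of the model stops with probability at most $2\delta$.*

To compare the bounds, let $\mathcal T(H,r)$ be the minimax expected sampling time of PAC($\delta$) policies on $\mathcal B(H,r)$, maximized over models that have $G=3$ and satisfy Assumption 1.

**Corollary.** *Let $d\ge2$, $\delta\le1/8$ and $H\ge2C_0K$.*

1. *For the Hölder gauge, if $H\ge K\log^6(ed/\beta)$ and $\log(K\log(eH))\le d/\beta+\log(1/\delta)$, then*
$$\mathcal T(H,r)\asymp H\Big(\frac d\beta+\log\frac1\delta\Big).$$
2. *For the logarithmic gauge, with $d,K,\delta,\gamma$ fixed and $H\to\infty$,*
$$\mathcal T(H,r)=H^{\max\{1,(1+\gamma)/(2\gamma)\}+o(1)}.$$

*Proof.* The upper bounds are in Theorem 3. For the lower bounds, apply Theorem 4 with $p=1/2$, except when $\gamma<1$. In that case take $p=\sqrt{C_0/H}$, so that $Hp\log(1/r(p))\ge Hp^{1-1/\gamma}\asymp H^{(1+\gamma)/(2\gamma)}$. ∎

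The last sentence of Theorem 4 shows that the first rate cannot be improved by assuming log-concavity and (1) together. In the stated range, averaging the Hölder condition therefore costs nothing.

## Conclusion and Perspectives

Beyond one parameter, a shape constraint cannot replace smoothness outright. It does allow smoothness to be required of the total mass alone. Hölder continuity of that mass gives the optimal parametric cost, logarithmic continuity of order $\gamma<1$ gives a polynomially larger cost, and a discontinuous mass can make identification impossible.

Our lower bounds concern worst-case models, which depend on $H$ and $r$. We have not optimized the dependence on $G$, and we do not know whether the term $KD\log^6(eD)$ can be removed. An efficient implementation for natural discontinuous families also remains open.

## Appendix

### Proof of Theorem 1

Draw in advance the samples of every epoch, stage and arm. Epoch $t$ has at most $t$ stages.

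The variable $g(\alpha^*,X)Y-\mu_{a,\alpha^*}$ is centered and sub-Gaussian with variance proxy $5G^2/4$. For a sample of size $n$, therefore,

$$\mathbb P\big(|\hat\mu_{a,\alpha^*}-\mu_{a,\alpha^*}|>w_t(n)\big)\le2e^{-3.6\ell_t}\le e^{-\ell_t}.$$

The statistic $\widehat\nabla_{\alpha^*}$ has mean at most $G/\sqrt n$, and changing one context changes it by at most $2G/n$. McDiarmid's inequality gives $\mathbb P(\widehat\nabla_{\alpha^*}>w_t(n))\le e^{-\ell_t}$.

Let $E_t$ be the event that none of these deviations occurs in epoch $t$. Then

$$\mathbb P(E_t^c)\le(Kt+1)e^{-\ell_t}\le\frac{\delta}{8t^2}.$$

On $E_t$ we have $\alpha^*\in R_t$, and the removal condition for $a^*$ fails at $\alpha^*$. Summing over $t$ proves the theorem. ∎

### Proof of Theorem 2

**Reduction to random sets.** Let $U$ be an independent uniform variable on $(0,1)$ and put

$$\mathcal C=\{\alpha\in\Theta:g(\alpha,X)\ge GU\}.$$

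This is a random compact convex set, possibly empty, and $\mathbb P(\alpha\in\mathcal C\mid X,W)=g(\alpha,X)/G$. Write $P_n$ and $P$ for empirical and true means. By Jensen's inequality, it suffices to bound

$$\mathbb E\sup_\alpha\big|(P_n-P)\,W\mathbf 1\{\alpha\in\mathcal C\}\big|.$$

Let $z(\alpha)=\mathbb P(\alpha\in\mathcal C)=Z(\alpha)/G$, which also has gauge $r$. Let $\rho(\alpha,\alpha')$ be the probability that $\mathcal C$ contains exactly one of $\alpha,\alpha'$. Then $\rho$ is a pseudometric, and

$$\rho(\alpha,\alpha')=2\,\mathbb P(\alpha\in\mathcal C,\ \alpha'\notin\mathcal C)+z(\alpha')-z(\alpha). \tag{2}$$

If $\alpha_k\to\alpha$, closedness of $\mathcal C$ gives $\mathbb P(\alpha_k\in\mathcal C,\ \alpha\notin\mathcal C)\to0$. By (2), $\rho(\alpha_k,\alpha)\to0$. Thus $\rho$ is continuous, and hence uniformly continuous, on $\Theta^2$. No bound on its modulus will be used.

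**Lemma 1.** *Let $Q,\mathcal C_1,\dots,\mathcal C_m\subset\mathbb R^d$ be compact and convex. When $Q\cap\bigcap_{i\in I}\mathcal C_i$ is nonempty, let $\alpha_I$ be its point of least Euclidean norm. Then $\alpha_I=\alpha_{I'}$ for some $I'\subset I$ with $|I'|\le d$.*

*Proof.* The convex set $Q'=\{\alpha\in Q:\|\alpha\|_2<\|\alpha_I\|_2\}$ and the sets $\mathcal C_i$, $i\in I$, have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has no common point. It must include $Q'$, since all the others contain $\alpha_I$. Let $I'$ index its remaining members. Then $\|\alpha_{I'}\|_2\ge\|\alpha_I\|_2$, and uniqueness of the minimizer gives $\alpha_{I'}=\alpha_I$. ∎

**Lemma 2.** *Suppose that $z$ oscillates by at most $\eta\le1$ on a closed subcube $Q$. Then $Q$ has a $\rho$-net of radius $12\eta$ with at most $2(2e/\eta)^d$ points.*

*Proof.* Let $m=\lceil d/\eta\rceil$ and draw independent copies $\mathcal C_1,\dots,\mathcal C_{m+1}$ of $\mathcal C$. Fix $\alpha\in Q$, and put

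$$I=\{i\le m+1:\alpha\in\mathcal C_i\},\qquad\hat\alpha=\alpha_{I\setminus\{m+1\}}.$$

The point $\hat\alpha$ depends only on the first $m$ sets.

Call $i$ *pivotal* if $\alpha_{I\setminus\{i\}}\ne\alpha_I$. Every pivotal index belongs to the set $I'$ of Lemma 1, so there are at most $d$ of them. If $\alpha\in\mathcal C_{m+1}$ and $\hat\alpha\notin\mathcal C_{m+1}$, then $m+1$ is pivotal. By exchangeability, this has probability at most $d/(m+1)\le\eta$.

Equation (2) now gives $\mathbb E\rho(\alpha,\hat\alpha)\le3\eta$. Hence $\rho(\alpha,\hat\alpha)\le6\eta$ with probability at least $1/2$.

Take $N$ points of $Q$ at pairwise distances greater than $12\eta$. For some realization, at least $N/2$ of them lie within $6\eta$ of their images $\hat\alpha$, and these images are distinct. By Lemma 1, the number of possible images in that realization is at most

$$\sum_{j\le d}\binom mj\le(em/d)^d\le(2e/\eta)^d.$$

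So $N\le2(2e/\eta)^d$, and a maximal separated set is the required net. ∎

A net does not by itself control a sample, since a parameter could be close to the net under $P$ and far from it under $P_n$. The next lemma deals with this.

**Lemma 3.** *Under the hypothesis of Lemma 2, there is a family $\mathcal S_Q$ of finite subsets of $Q$ such that*

$$Q=\bigcup_{S\in\mathcal S_Q}\operatorname{conv}S,\qquad\log|\mathcal S_Q|\le Cd\log(ed/\eta),$$

*and, for every $S\in\mathcal S_Q$ and $\alpha\in\operatorname{conv}S$,*

$$\mathbb P(\alpha\in\mathcal C,\ S\not\subset\mathcal C)\le\bar\eta:=Cd^3\eta\log^2(e/\eta). \tag{3}$$

*Proof.* Rescale so that $Q=[0,1]^d$. Let $V$ be the net of Lemma 2, and put $\zeta=12\eta$, $N=|V|$ and $k=\lceil\log_2(3N)\rceil$. Then $k\le Cd\log(e/\eta)$.

*Step 1: a partition of unity with few active terms.* Let $(E_v)_{v\in V}$ be independent exponential variables of mean $6\zeta$. Define

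$$s_v(\alpha)=E_v-\rho(\alpha,v),\qquad s(\alpha)=\max_vs_v(\alpha),\qquad A(u)=\{v:s_v(u)\ge s(u)-3\zeta\}.$$

Fix $u\in V$ and suppose $k<N$. Condition on the $(k+1)$-th largest score at $u$, and on which $k$ scores exceed it. By memorylessness, the $k$ excesses are independent and each stochastically dominates an exponential variable of mean $6\zeta$. If $|A(u)|>k$, they are all at most $3\zeta$. Hence

$$\mathbb P(|A(u)|>k)\le(1-e^{-1/2})^k\le\frac1{3N}.$$

This bound is trivial if $k\ge N$. Also $\mathbb P(E_v>6\zeta k)=e^{-k}\le1/(3N)$. We can therefore fix a realization with $|A(u)|\le k$ and $E_v\le6\zeta k$ for all $u,v\in V$.

Let $\varphi_v(\alpha)$ be proportional to $(s_v(\alpha)-s(\alpha)+\zeta)_+$, normalized to sum to one over $v$. These functions are continuous.

Given $\alpha$, choose $u\in V$ with $\rho(\alpha,u)\le\zeta$. If $\varphi_v(\alpha)>0$, then

$$s_v(u)\ge s_v(\alpha)-\zeta>s(\alpha)-2\zeta\ge s(u)-3\zeta,$$

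so $v\in A(u)$. Since $s(\alpha)\ge s_u(\alpha)\ge-\zeta$, we also have

$$\rho(\alpha,v)=E_v-s_v(\alpha)\le6\zeta k+2\zeta\le8\zeta k.$$

*Step 2: the faces of the cube.* Choose $t_0\in(0,1/2)$ such that $\|\alpha-\alpha'\|_\infty\le t_0$ implies $\rho(\alpha,\alpha')\le\zeta$. For $0<t<t_0$, round each coordinate of $\alpha$ that is within $t$ of $0$ or $1$ to that endpoint. Let $F_t(\alpha)$ be the smallest face of $Q$ containing the rounded point, where $Q$ itself counts as a face.

Let $\chi_F(\alpha)$ be the fraction of $t\in(0,t_0)$ for which $F_t(\alpha)=F$. These functions sum to one. They are continuous, because moving $\alpha$ by $\epsilon$ in sup norm changes $F_t(\alpha)$ for a set of $t$ of measure at most $2d\epsilon$.

The faces with $\chi_F(\alpha)>0$ form a chain, so there are at most $d+1$ of them. Each has a point within $\rho$-distance $\zeta$ of $\alpha$. Each is contained in every facet that contains $\alpha$.

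*Step 3: a surjection.* Let $v_F$ be a point of $F$ nearest to $v$ for $\rho$, and define

$$\Phi(\alpha)=\sum_{v,F}\varphi_v(\alpha)\chi_F(\alpha)\,v_F,\qquad S(\alpha)=\{v_F:\varphi_v(\alpha)\chi_F(\alpha)>0\}.$$

The map $\Phi:Q\to Q$ is continuous and sends every facet into itself.

The Poincaré–Miranda theorem (Kulpa 1997) says that a continuous map from the cube to $\mathbb R^d$ has a zero if, for every $i$, its $i$-th coordinate is nonpositive on $\{\alpha_i=0\}$ and nonnegative on $\{\alpha_i=1\}$. Applied to $\Phi-y$ for each $y\in Q$, it shows that $\Phi$ is onto. Since $\Phi(\alpha)\in\operatorname{conv}S(\alpha)$, the convex hulls of the members of $\mathcal S_Q=\{S(\alpha):\alpha\in Q\}$ cover $Q$.

*Step 4: size and accuracy.* Each $S(\alpha)$ is determined by a subset of some $A(u)$ and a chain of faces. There are at most $N2^k\le6N^2$ such subsets. Every chain lies in one of the $2^dd!$ complete flags, so there are at most $2^{2d+1}d!$ chains. This gives the bound on $\log|\mathcal S_Q|$.

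If $\varphi_v(\alpha)\chi_F(\alpha)>0$, then $\rho(v,v_F)\le\rho(v,\alpha)+\zeta\le9\zeta k$, so $\rho(\alpha,v_F)\le17\zeta k$. Every $S\in\mathcal S_Q$ thus has at most $k(d+1)$ points and $\rho$-diameter at most $34\zeta k$.

Take $y\in S$ and $\alpha\in\operatorname{conv}S$. By convexity, $S\subset\mathcal C$ implies $\alpha\in\mathcal C$. Therefore

$$\begin{aligned}\mathbb P(\alpha\in\mathcal C,\ S\not\subset\mathcal C)&=z(\alpha)-\mathbb P(S\subset\mathcal C)\\&\le\eta+z(y)-\mathbb P(S\subset\mathcal C)\\&\le\eta+\sum_{y'\in S}\rho(y,y')\le\eta+34\zeta k^2(d+1),\end{aligned}$$

which proves (3). ∎

**Lemma 4.** *Let a random compact convex subset of $\Theta$ contain each fixed point with probability at most $\bar\eta$. Among $n$ independent copies, let $\Lambda$ be the largest number that have a common point. Then $\mathbb Ee^\Lambda\le(n+1)^de^{d+2n\bar\eta}$.*

*Proof.* By Lemma 1 with $Q=\Theta$, the maximum is attained at some $\alpha_{I'}$ with $|I'|\le d$. There are at most $(n+1)^d$ choices of $I'$. Given the sets indexed by $I'$, the other sets contain $\alpha_{I'}$ independently, each with probability at most $\bar\eta$. The exponential moment of their number is at most $e^{(e-1)n\bar\eta}$. Sum over $I'$. ∎

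**Completion of the proof.** Fix $\eta=2^{-J}$ and put $\lambda=\log(edn/\eta)$. Divide $\Theta$ into at most $(2/r(\eta))^d$ closed cubes of side at most $r(\eta)$, and apply Lemma 3 to each. The union $\mathcal S$ of the resulting families satisfies $\log|\mathcal S|\le Ch(\eta)\lambda$.

For $S\in\mathcal S$, let $\mathcal C^S=\mathcal C\cap\operatorname{conv}S$ if $S\not\subset\mathcal C$, and $\mathcal C^S=\varnothing$ otherwise. Then

$$\mathbf 1\{\alpha\in\mathcal C\}=\mathbf 1\{S\subset\mathcal C\}+\mathbf 1\{\alpha\in\mathcal C^S\}\qquad(\alpha\in\operatorname{conv}S). \tag{4}$$

*The second term of (4).* By (3), Lemma 4 applies to each $\mathcal C^S$. Let $\Lambda^*$ be the largest of the corresponding variables $\Lambda$ over $S\in\mathcal S$. Jensen's inequality gives

$$\mathbb E\Lambda^*\le\log\big(|\mathcal S|(n+1)^de^{d+2n\bar\eta}\big)\le Ch(\eta)\lambda+2n\bar\eta.$$

Choose $b=C\sqrt{\log(e/\eta)}$ such that $\mathbb E(|W|-b)_+\le\eta$. Uniformly in $S$ and $\alpha$,

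$$P_n\big(|W|\mathbf 1\{\alpha\in\mathcal C^S\}\big)\le\frac{b\Lambda^*}n+P_n(|W|-b)_+,\qquad P\big(|W|\mathbf 1\{\alpha\in\mathcal C^S\}\big)\le b\bar\eta+\eta.$$

This term therefore contributes at most $C(d^3\eta\log^3(e/\eta)+h(\eta)\lambda^2/n)$.

*The first term of (4).* Let $\mathcal F$ be a finite class of $\{0,\pm1\}$-valued functions of $\mathcal C$, each nonzero with probability at most $q$. Since $\omega$ is independent of $\mathcal C$, we have $\mathbb E|W\phi|^k\le C^kk!\,q$ for $\phi\in\mathcal F$ and $k\ge2$. Bernstein's maximal inequality (van der Vaart and Wellner 1996, Lemmas 2.2.10 and 2.2.11) gives

$$\mathbb E\max_{\phi\in\mathcal F}|(P_n-P)W\phi|\le C\Big(\sqrt{\frac{q\log(2|\mathcal F|)}n}+\frac{\log(2|\mathcal F|)}n\Big). \tag{5}$$

For $0\le j\le J$, apply Lemma 2 on cubes of side at most $r(2^{-j})$. This yields a $\rho$-net $V_j$ of $\Theta$ of radius $12\cdot2^{-j}$, with $\log(2|V_j|)\le Ch(2^{-j})$.

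Given $S$, let $v_J\in V_J$ be nearest to some fixed point of $S$. For $j\ge1$, let $v_{j-1}\in V_{j-1}$ be nearest to $v_j$, by a fixed rule. Writing $\mathbf 1_v=\mathbf 1\{v\in\mathcal C\}$,

$$\mathbf 1\{S\subset\mathcal C\}=\mathbf 1_{v_0}+\sum_{j=1}^J(\mathbf 1_{v_j}-\mathbf 1_{v_{j-1}})+\big(\mathbf 1\{S\subset\mathcal C\}-\mathbf 1_{v_J}\big).$$

The term of index $j\ge0$ ranges over at most $|V_j|$ functions, with $q\le24\cdot2^{-j}$. The last term ranges over at most $|\mathcal S|$ functions, with $q\le\bar\eta+12\eta$.

Sum (5) over these terms, using that $h$ is nonincreasing, and apply $2\sqrt{xy}\le x+y$ to the last one. The result is at most

$$C\Big(\sqrt{\Gamma(\eta)/n}+\bar\eta+h(\eta)\lambda/n\Big).$$

This proves the general bound.

*The Hölder gauge.* Here $h(\eta)\le2D\log(e/\eta)$, so $\Gamma(\eta)\le CD$. Choosing $\eta$ within a factor two of $1/(d^3n)$ gives the bound

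$$C\Big(\sqrt{D/n}+D\log^3(eDn)/n\Big).$$

For $n\ge D\log^6(eD)$, the second term is at most a constant times the first. ∎

### Proof of Theorem 3

Let $u_n$ be the largest value of the left side of Theorem 2 as $W$ ranges over the variables $R(a,X)+\omega$ and $m_l(X)$. Let $n_*(\Delta)$ be the least $n$ such that $u_m\le\Delta$ for all $m\ge n$.

Put $\varepsilon=(2H)^{-1/2}$ and $\Delta_a=\Delta_a(\varepsilon)$, so that $\sum_{a\ne a^*}\Delta_a^{-2}\le2H$. We first prove that

$$\mathbb E\tau\le C(T_0+H\ell),\qquad T_0=n_*(\varepsilon/8)+\sum_{a\ne a^*}n_*(\Delta_a/8). \tag{6}$$

**Concentration.** Consider either of the variables $\sup_\alpha|\hat\mu_{a,\alpha}-\mu_{a,\alpha}|$ and $\sup_\alpha|\widehat\nabla_\alpha-\nabla_\alpha|$, computed from $n$ samples. Each has mean at most $u_n$. For the second, bound the supremum by the average over $l$ of the individual suprema.

The $i$-th increment of the Doob martingale of either variable is bounded in absolute value by $C(1+|\omega_i|)/n$. It is thus conditionally sub-Gaussian at scale $C/n$. So each variable exceeds $u_n+C\sqrt{\ell_t/n}$ with probability at most $e^{-\ell_t}$.

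Call epoch $t$ *good* if $E_t$ holds and none of these excesses occurs in it. Epochs are independent, and each is good with probability at least $3/4$.

**A long good epoch stops.** Suppose that epoch $t$ is good and that $2^t\ge C(T_0+H\ell_t)$, with $C$ large enough. Then $\alpha^*\in R_t$, and every $\alpha\in R_t$ satisfies

$$\nabla_\alpha\le w_t(2^t)+\varepsilon/8+C\sqrt{\ell_t/2^t}\le\varepsilon.$$

The arm $a^*$ is never removed. At any stage with $2^j\ge n_a:=n_*(\Delta_a/8)+C\ell_t\Delta_a^{-2}$, we have for all $\alpha\in R_t$

$$\hat\mu_{a^*,\alpha}-\hat\mu_{a,\alpha}\ge\tfrac34\Delta_a-C\sqrt{\ell_t/2^j}>2w_t(2^j).$$

So arm $a$ is removed after at most $4n_a$ pulls. Arm $a^*$ is pulled as often as the last suboptimal arm. The total is at most $8\sum_{a\ne a^*}n_a\le2^t$, so the algorithm stops in this epoch.

The inequality $2^t\ge C(T_0+H\ell_t)$ holds for all $t\ge t_0$, for some $t_0$ with $2^{t_0}\le C(T_0+H\ell)$. Epoch $t$ costs at most $2^{t+1}$ pulls, and epoch $t_0+k$ is reached with probability at most $4^{-k}$. Summing proves (6).

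**The four cases.**

1. A continuous $Z$ has a gauge. In Theorem 2, let $n\to\infty$ and then $\eta\to0$. This gives $u_n\to0$, so $T_0<\infty$.

2. Theorem 2 gives $n_*(\Delta)\le C(D\Delta^{-2}+D\log^6(eD))$. Substitute this in (6).

3. Let constants now depend on $d$ and $\gamma$ as well. We have $h(\eta)\le C\eta^{-1/\gamma}$ and $\Gamma(\eta)\le C\max\{1,\eta^{1-1/\gamma}\}\log^2(e/\eta)$. Taking $\eta\asymp n^{-\gamma/(1+\gamma)}$ gives
$$u_n\le Cn^{-1/q}\log^3(en),\qquad q=\max\{2,\,1+1/\gamma\}.$$
Hence $n_*(\Delta)\le C\Delta^{-q}\log^{3q}(e/\Delta)$ for $\Delta\le1$. Finally, $\Delta_a\ge\varepsilon$ and $\sum_a\Delta_a^{-q}\le(2H)^{q/2}$.

4. When $d=1$ the set $\mathcal C$ is an interval, so
$$\mathbf 1\{\alpha\in\mathcal C\}=\mathbf 1\{\min\mathcal C\le\alpha\}-\mathbf 1\{\max\mathcal C<\alpha\},$$
with both endpoints set to $+\infty$ if $\mathcal C$ is empty. Both families of indicators are nested. After symmetrization, each supremum is a maximum of partial sums of independent symmetric variables. Doob's inequality gives $u_n\le C/\sqrt n$, and (6) applies. ∎

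### Proof of Theorem 4

Put $\varepsilon=H^{-1/2}$, $\kappa=1/300$, $s=r(p)/200$ and $k=d-1$. Write $\alpha=(t,y)\in[0,1]\times[0,1]^k$.

**Points in convex position.** Take a maximal set $y_1,\dots,y_N\in[0,1]^k$ with pairwise squared Euclidean distances at least $4ks$. The balls of radius $\sqrt{4ks}$ around these points cover the cube, and each has volume at most $(8\pi es)^{k/2}$. Since $8\pi e/200<1/e$,

$$\log N\ge\frac k2\log\frac e{r(p)}. \tag{7}$$

For $i\in I_+=\{1,\dots,N\}$, define

$$v_i=\Big(1-\frac{\|y_i\|_2^2}{4k},\ y_i\Big),\qquad\psi_i(t,y)=\Big(1+\frac1s\Big[t-1+\frac{2\langle y,y_i\rangle-\|y_i\|_2^2}{4k}\Big]\Big)_+ .$$

At $v_j$ the square bracket equals $-\|y_i-y_j\|_2^2/(4k)$. Moreover $2\langle y,y_i\rangle-\|y_i\|_2^2\le\|y\|_2^2\le k$, so $\psi_i>0$ forces $t>3/4-s>2/3$.

Let $I_-$ index the mirror images of these points and functions under $t\mapsto1-t$, and put $I=I_-\cup I_+$. Each $\psi_i$ is convex and $3/(2s)$-Lipschitz for the sup norm, and

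$$\psi_i(v_j)=\mathbf 1\{i=j\}\qquad(i,j\in I). \tag{8}$$

**The model.** A context is $x=(b,\sigma,\xi)\in\{0,1,2\}\times\{\pm1\}\times\{\pm1\}^I$. With the convention $\sup\varnothing=0$, set

$$g(\alpha,x)=\begin{cases}g_0(\alpha,\xi):=\frac12\big(1-\kappa\sup_{i:\xi_i=1}\psi_i(\alpha)\big)_+&b=0,\\[2pt] w+\frac12-t&b=1,\\[2pt] w-\frac12+t&b=2,\end{cases}$$

where

$$w=\frac{1-\frac p2(1-\frac\kappa2)}{1-p}\in[1,2].$$

Each $g(\cdot,x)$ is the positive part of a concave function, so it is log-concave. It is continuous and bounded by $3$.

The single moment is $m(x)=\frac\sigma2\mathbf 1\{b=0\}$, with $M=2\varepsilon$. Arms $1$ and $2$ have rewards $\mathbf 1\{b=1\}$ and $\mathbf 1\{b=2\}$. All other arms have reward zero.

**The problems.** Under a reference law $P_0$, the coordinates of $x$ are independent, all signs are uniform, and $b$ takes the values $0,1,2$ with probabilities $p,\frac{1-p}2,\frac{1-p}2$.

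Let $\theta=16\varepsilon/(\kappa p)$, which is at most $1/4$ if $C_0$ is large enough. For $i\in I$, the problem $\nu_i$ has $\alpha^*=v_i$ and source $P_i$ given by

$$\frac{dP_i}{dP_0}=1-\theta\sigma\xi_i\mathbf 1\{b=0\}.$$

The law of $(b,\xi)$ is the same under all these measures. So are the means $\mu_{a,\alpha}$ and the mass

$$Z(\alpha)=(1-p)w+p\,\mathbb Eg_0(\alpha,\xi).$$

By (8), $\mathbb Eg_0(v_i,\xi)=\frac12(1-\frac\kappa2)$, so $Z(v_i)=1$. Next,

$$\mathbb E_{P_i}[g(\alpha,X)m(X)]=-\frac{p\theta}2\,\mathbb E[\xi_i\,g_0(\alpha,\xi)].$$

At $\alpha=v_i$ this equals $p\theta\kappa/8=M$, so the moment constraint holds. It equals zero whenever $\psi_i(\alpha)=0$. Hence $\nabla_\alpha\le\varepsilon$ forces $\psi_i(\alpha)>0$.

We have $\mu_{2,\alpha}-\mu_{1,\alpha}=\frac{1-p}2(2t-1)$. On $\{\nabla_\alpha\le\varepsilon\}$ the best arm is therefore $2$ if $i\in I_+$ and $1$ if $i\in I_-$, and all gaps are at least $1/12$. As $H\ge144K$, it follows that $H_{\nu_i}\le H$.

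It remains to check the gauge. Since $3\kappa/(2s)=1/r(p)$,

$$|g_0(\alpha,\xi)-g_0(\alpha',\xi)|\le\frac12\min\Big\{1,\frac{\|\alpha-\alpha'\|_\infty}{r(p)}\Big\}. \tag{9}$$

Suppose $\|\alpha-\alpha'\|_\infty\le r(\eta)$. Then $|Z(\alpha)-Z(\alpha')|\le p\min\{1,r(\eta)/r(p)\}\le\eta$, where for $\eta<p$ we use that $r(\eta)/\eta$ is nondecreasing. Thus $\nu_i\in\mathcal B(H,r)$.

For the Hölder gauge and $p=1/2$, the right side of (9) is at most $\|\alpha-\alpha'\|_\infty^\beta$. The other two branches of $g$ are $1$-Lipschitz, so (1) holds.

**Indistinguishability.** Suppose $T=\sup_i\mathbb E_{\nu_i}\tau<\infty$. Put $n=\lfloor8T\rfloor$ and $E=\{\tau\le n,\ \hat a=1\}$. By correctness and Markov's inequality,

$$\mathbb P_{\nu_i}(E)\ge3/4\quad(i\in I_-),\qquad\mathbb P_{\nu_i}(E)\le\delta\quad(i\in I_+). \tag{10}$$

The rewards are the same function in all the problems. So $E$ is determined by the first $n$ contexts and by randomness whose law does not depend on $i$.

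Let $\bar P_\pm$ be the average of $P_i^{\otimes n}$ over $i\in I_\pm$. Under $P_0$, the product of the densities of $P_i$ and $P_j$ has mean $1+p\theta^2\mathbf 1\{i=j\}$. Consequently

$$\chi^2(\bar P_\pm\,\|\,P_0^{\otimes n})=\frac{(1+p\theta^2)^n-1}N.$$

By (10), $\mathrm{TV}(\bar P_-,\bar P_+)\ge5/8$. Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality, we get

$$np\theta^2\ge\log(1+N/3)\ge\tfrac13\log N. \tag{11}$$

Now take one $i\in I_-$ and one $j\in I_+$. Their densities are at least $1/2$ and differ by at most $2\theta\mathbf 1\{b=0\}$, so $\chi^2(P_i\|P_j)\le8p\theta^2$. The Cauchy–Schwarz inequality and (10) give $9/16\le\delta e^{8np\theta^2}$. Since $\delta\le1/8$,

$$np\theta^2\ge\tfrac1{16}\log(1/\delta). \tag{12}$$

Finally, $p\theta^2=256/(\kappa^2Hp)$ and $n\le8T$. Combining (7), (11) and (12) proves the theorem. ∎

### Proof of Theorem 5

Repeat the preceding construction with $p=1/2$ and $k=1$, letting the weights ignore any further coordinates of $\alpha$. Use infinitely many points $y_i=2^{-i}$, $i\ge1$, and replace $s$ by $s_i=4^{-i-2}$ in $\psi_i$.

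Since $(y_i-y_j)^2/4\ge s_i$ for $j\ne i$, equation (8) still holds. For $i\in I_+$, the inequality $\psi_i>0$ still forces $t>2/3$. A supremum of continuous convex functions is convex and lower semicontinuous, so the weights are log-concave and upper semicontinuous. The verification that each $\nu_i$ is a problem with $H_{\nu_i}\le H$ is unchanged.

**Part 1.** If $\sup_i\mathbb E_{\nu_i}\tau$ were finite, then (11), applied to the first $N$ indices on each side, would hold for a fixed $n$ and every $N$. This is impossible.

**Part 2.** Fix $j\in I_-$. For $i\in I_+$, let $P_{j,i}$ have density

$$1-\theta\sigma(\xi_j+\xi_i)\mathbf 1\{b=0\}$$

with respect to $P_0$. Since $\psi_j(v_i)=0$, this source and $\alpha^*=v_i$ satisfy the normalization and the moment constraint. They define a problem whose best arm is $2$.

Under $P_j$, the variables $dP_{j,i}/dP_j-1$, $i\in I_+$, are centered and uncorrelated, with variance at most $2p\theta^2$. For every fixed $n$, therefore,

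$$\chi^2\Big(\frac1N\sum_{i\le N}P_{j,i}^{\otimes n}\ \Big\|\ P_j^{\otimes n}\Big)\le\frac{(1+2p\theta^2)^n-1}N\longrightarrow0\qquad(N\to\infty).$$

A policy that is PAC($\delta$) on all problems gives the event $\{\tau\le n,\ \hat a=1\}$ probability at most $\delta$ under each $P_{j,i}$. It thus does so under $P_j$ as well. Letting $n\to\infty$ yields $\mathbb P_{\nu_j}(\tau<\infty,\ \hat a=1)\le\delta$.

Arm $1$ is the best arm of $\nu_j$, so also $\mathbb P_{\nu_j}(\tau<\infty,\ \hat a\ne1)\le\delta$. Adding the two bounds gives $\mathbb P_{\nu_j}(\tau<\infty)\le2\delta$. ∎
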